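# Sharp dimension dependence of the energy decay along gradient flows of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegel and Wojtowytsch showed that the excess energy along a convex gradient flow decays, in the sense of lower limits, faster than $1/(t\log^2t)$ in $\mathbb R^d$, whereas the critical rate in Hilbert spaces is $1/(t\log t)$. We extend their theorem from one trajectory to the $L^q$-norm of the excess energy over the initial condition, for $1/2\le q\le\infty$, and characterize exactly how slowly this norm can decay. The critical power of the logarithm is $\frac{4+(d-1)/q}{d+1}$. In particular:

1. For the expected excess energy under random initialization, the critical power is $\frac{d+3}{d+1}$. It decreases from $2$ to the Hilbert space value $1$ as $d$ grows.
2. For the worst initial condition in a ball, it is $\frac4{d+1}$. The worst-case excess energy is integrable in time for every convex objective with a minimizer if and only if $d\le3$.

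The same laws hold for gradient descent. We also prove the first for stochastic gradient descent with multiplicative noise, and an accelerated version of the second for the heavy ball ODE.

## 1. Introduction

Let $f$ be a convex $C^1$-function with a minimizer $x^*$, and let $S_tx$ solve $\dot x=-\nabla f(x)$ with initial value $x$. Siegel and Wojtowytsch [SW23] found that the excess energy $f(S_tx)-\inf f$ distinguishes finite from infinite dimension. In a Hilbert space it is integrable in time, and it can dominate any prescribed decreasing integrable function. In $\mathbb R^d$ it obeys a stricter condition, which implies

$$\liminf_{t\to\infty}\ t\log^2(t)\,\big(f(S_tx)-\inf f\big)=0.\tag{1.1}$$

The lower limit cannot be replaced by a limit. They also showed that every energy curve in $\mathbb R^d$ already occurs on the real line, so a single energy curve does not detect the value of $d$.

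The times at which the expression in (1.1) is small depend on $x$. Consequently (1.1) gives no rate for the expected energy under a random start, or for all starting points in a ball at once. We determine these rates, and they depend on $d$.

For a random variable $X_0$ in $\mathbb R^d$ and $1/2\le q\le\infty$, put

$$\mathcal E_q(t)=\big\|f(S_tX_0)-\inf f\big\|_q,\qquad \beta=\frac{4+(d-1)/q}{d+1},\qquad I_\beta(h)=\int_0^\infty\big(t\,h(t)\big)^{1/\beta}\,\frac{dt}t .$$

Here $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$, and $\|Z\|_\infty$ is the essential supremum.

**Theorem 1.1.** *Let $d\ge1$ and $1/2\le q\le\infty$.*

1. *Let $p>2q$, or $p=q=\infty$. There is $C=C(d,p,q)$ such that every convex $f\in C^1(\mathbb R^d)$ with a minimizer $x^*$ satisfies*
$$I_\beta(\mathcal E_q)\le C\,\|X_0-x^*\|_p^{2/\beta}.$$
2. *Assume that the law of $X_0$ dominates a positive multiple of Lebesgue measure on some ball. Let $L>0$, and let $h:[0,\infty)\to(0,\infty)$ be non-increasing with $I_\beta(h)<\infty$. Then there is a convex $f\in C^\infty(\mathbb R^d)$ with $L$-Lipschitz gradient and a unique minimizer such that $\mathcal E_q(t)/h(t)\to\infty$ as $t\to\infty$.*

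Suppose for instance that $X_0$ is uniform on a ball, or that it is a standard Gaussian and $q<\infty$. Then a positive non-increasing $h$ is an eventual lower bound for $\mathcal E_q$, for some $f$, if and only if $I_\beta(h)<\infty$. In particular,

$$\liminf_{t\to\infty}\ t\log^\gamma(t)\,\mathcal E_q(t)=0\ \text{ for every such }f\qquad\Longleftrightarrow\qquad\gamma\le\beta .$$

Statement (1.1) follows from the endpoint $q=1/2$ with deterministic $X_0$. The critical powers of the logarithm compare as follows.

| Excess energy | $q$ | in $\mathbb R^d$ | in Hilbert space |
|---|---|---|---|
| along one trajectory [SW23] | $1/2$ | $2$ | $1$ |
| in expectation | $1$ | $(d+3)/(d+1)$ | $1$ |
| worst case over a ball | $\infty$ | $4/(d+1)$ | $0$ |

The last column follows from the integral bound and the quadratic example in [SW23, Section 2.2]. Since $t\,\mathcal E_\infty(t)$ is bounded, part (1) shows that $\mathcal E_\infty$ is integrable when $d\le3$. For $d\ge4$, part (2) applies to the non-integrable function $h(t)=1/((t+2)\log(t+2))$.

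The proof of (1.1) rests on the finite length of gradient flow curves [MP91, DDDL15]. Discrete versions of that fact appear in [BD20, GBR21]. More recently, [BSZ25] studied the convexity of the energy curves of gradient descent, and [Ryu26] showed that Nesterov's ODE can have trajectories of infinite length. These results concern individual trajectories. The closest work on families of trajectories that we know is that of Bolte, Daniilidis, Ley and Mazet [BDLM10, Section 4.3]. They disprove the Kurdyka–Łojasiewicz inequality for convex functions using nested planar sets whose successive Hausdorff distances are not summable. Our lower bound is a quantitative development of their idea in every dimension, which also controls how many trajectories are slow at a given time.

Section 2 proves Theorem 1.1. Section 3 treats deterministic and stochastic gradient descent. Section 4 treats the heavy ball ODE, for which we only address $q=\infty$. A packing lemma is proved in the appendix. We make no attempt to optimize constants.

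### 1.1. Significance in machine learning

Training is usually initialized at random, and guarantees for stochastic algorithms are usually stated for the expected loss. This is the case $q=1$. For stochastic gradient descent with multiplicative noise, [SW23] proves that the expected excess loss is summable. Under slightly more than two moments, Theorem 3.3 replaces summability by the sharp condition in $\mathbb R^d$. At the level of critical rates, finite dimension gains a factor $(\log n)^{2/(d+1)}$, so the gain fades as the number of parameters grows.

### 1.2. Technical tools

We write $B_R$ for the closed ball of radius $R$ about the origin. If $h\ge0$ is non-increasing and $\gamma,T>0$, then

$$\big(T\,h(2T)\big)^\gamma\log2\le\int_T^{2T}\big(t\,h(t)\big)^\gamma\,\frac{dt}t\le\big(2T\,h(T)\big)^\gamma\log2.\tag{1.2}$$

We can therefore pass freely between $I_\beta$ and dyadic sums.

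The exponent $(d+1)/2$ enters through the next lemma. The use of parallel bodies and spherical caps is familiar from entropy estimates for convex sets [Dud74, Bro76].

**Lemma 1.2.** *Let $\Omega_j\subseteq B_R\subset\mathbb R^d$, $j\in\mathbb Z$, be non-empty compact convex sets with $\Omega_{j+1}\subseteq\Omega_j$. Let $\delta_j=\max_{x\in\Omega_j}\operatorname{dist}(x,\Omega_{j+1})$. Then*

$$\sum_j\delta_j^{(d+1)/2}\le C_d\,R^{(d+1)/2}.$$

*Proof.* Suppose $\delta_j>0$. Let $x$ attain the maximum, let $y$ be its projection onto $\Omega_{j+1}$, and put $u=(x-y)/\delta_j$. The set $\Omega_{j+1}+B_{2R}$ lies in the half-space $\{z:\langle z-x,u\rangle\le2R-\delta_j\}$. Hence $(\Omega_j+B_{2R})\setminus(\Omega_{j+1}+B_{2R})$ contains a cap of $x+B_{2R}$ of height $\delta_j\le2R$. The base of the cap has radius at least $\sqrt{2R\delta_j}$, so its volume is at least $c_d\,\delta_j(R\delta_j)^{(d-1)/2}$. These set differences are disjoint subsets of $B_{3R}$. ∎

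**Lemma 1.3.** *Let $\delta_j$ be as in Lemma 1.2, $M>0$ and $0<\theta<1$. Let $h:(0,\infty)\to[0,\infty)$ be non-increasing, and assume for every $j\in\mathbb Z$ that*

$$h(t)\le2^{-j}\qquad\text{whenever}\qquad t>T_j:=M\,2^j\sum_i\theta^{|j-i|}\delta_i^2 .$$

*Then $I_{4/(d+1)}(h)\le C(d,M,\theta)\,R^{(d+1)/2}$.*

*Proof.* Put $\gamma=(d+1)/4$. The set where $2^{-j}<h\le2^{1-j}$ lies in $(0,T_j]$, so

$$I_{1/\gamma}(h)\le\gamma^{-1}\sum_j(2^{1-j}T_j)^\gamma\le C\sum_i\delta_i^{2\gamma}.$$

The last step is Young's convolution inequality if $\gamma\ge1$, and subadditivity of $z\mapsto z^\gamma$ otherwise. Now apply Lemma 1.2. ∎

The last tool interpolates between a pathwise bound and a uniform one.

**Lemma 1.4.** *Let $1/2\le q<\infty$ and $s=1/(q\beta)$. Let $Y$ and $a_k$ be countably many finite non-negative random variables. Assume that for every $R>0$ there are numbers $b_k(R)\ge0$ with*

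$$\|b(R)\|_{\ell^{(d+1)/2}}\le MR,\qquad a_k\le b_k(R)\ \text{ on }\{Y\le R\}.$$

*Put $Z=\sum_ka_k$ and $A_j=\{2^{j-1}<Y\le2^j\}$. Then*

$$\sum_k\|a_k^2\|_q^{1/\beta}\le\sum_{j\in\mathbb Z}\Big((M2^j)^{2q-1}\,\mathbb E[Z1_{A_j}]\Big)^s.\tag{1.3}$$

*If also $Z\le MY$ and $p>2q$, the right-hand side is at most $C(d,p,q,M)\,\|Y\|_p^{2/\beta}$.*

*Proof.* We have $1/s=1+\frac{2(2q-1)}{d+1}$, so $s\le1$. All $a_k$ vanish on $\{Y=0\}$. Therefore

$$\|a_k^2\|_q^{1/\beta}=\big(\mathbb E\,a_k^{2q}\big)^s\le\sum_j\Big(b_k(2^j)^{2q-1}\,\mathbb E[a_k1_{A_j}]\Big)^s.$$

If $q=1/2$, summing over $k$ gives (1.3). Otherwise, apply Hölder's inequality in $k$ with exponents $\frac1{1-s}$ and $\frac1s$, and use $\frac{(2q-1)s}{1-s}=\frac{d+1}2$.

For the last claim we may take $p<\infty$. The right-hand side of (1.3) is at most $C\sum_j(2^{2qj}\,\mathbb P(A_j))^s$, and $\mathbb P(A_j)\le\min\{1,(2^{1-j}\|Y\|_p)^p\}$. Splitting the sum at $2^j=\|Y\|_p$ gives two geometric series, each bounded by $C\|Y\|_p^{2qs}=C\|Y\|_p^{2/\beta}$. ∎

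## 2. Gradient flows in continuous time

### 2.1. Gradient flows for convex functions: Preliminaries

From now on we normalize $x^*=0$ and $\inf f=0$. The following facts are standard [Bre73]. The maps $S_t$ form a semigroup of $1$-Lipschitz maps which fix the origin. Both $f(S_tx)$ and the speed $|\nabla f(S_tx)|$ are non-increasing in $t$. By convexity, $\frac d{dt}|S_tx-z|^2\le2(f(z)-f(S_tx))$, and hence

$$|S_tx-z|^2+2t\,\big(f(S_tx)-f(z)\big)\le|x-z|^2\qquad\text{for all }z\in\mathbb R^d.\tag{2.1}$$

Taking for $z$ a later point of the trajectory shows that $\gamma(t)=S_tx$ is *self-contracted*: $|\gamma(t_2)-\gamma(t_3)|\le|\gamma(t_1)-\gamma(t_3)|$ for $t_1\le t_2\le t_3$.

We use one geometric result, namely inequality (3.6) in the proof of [DDDL15, Theorem 3.3], which builds on [MP91]. Let $\gamma$ be a bounded self-contracted curve in $\mathbb R^d$, and let $\omega(t)$ be the mean width of the closed convex hull of $\gamma([t,\infty))$. Then

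$$\omega(t_1)-\omega(t_2)\ge c_d\,|\gamma(t_1)-\gamma(t_2)|\qquad\text{for }t_1\le t_2,$$

where $c_d>0$ depends only on $d$. For gradient flows on the line, which are monotone, this is immediate.

Let $\Phi(x)$ be the mean width of the closed convex hull of $\{S_tx:t\ge0\}$. Summing the last inequality over partitions, and using that $S_t$ is $1$-Lipschitz, we get

$$c_d\int_0^t|\nabla f(S_sx)|\,ds\le\Phi(x)-\Phi(S_tx),\qquad|\Phi(x)-\Phi(y)|\le2|x-y|,\qquad0\le\Phi(x)\le2|x|.\tag{2.2}$$

### 2.2. Upper bounds: One trajectory

We prove the pathwise estimate in a form which permits jumps between flow lines. This will be needed in discrete time.

**Lemma 2.1.** *Let $t_0>0$, $t_k=2^kt_0$ and $y_0,y_1,\dots\in\mathbb R^d$. Set*

$$a_k=\sqrt{t_k\,f(S_{t_k}y_k)},\qquad e_k=|y_{k+1}-S_{t_k}y_k|.$$

*Then $\sum_ka_k\le C_d\big(|y_0|+\sum_ke_k\big)$.*

*Proof.* We may assume $D:=|y_0|+\sum_ke_k<\infty$. Let $z_k=S_{t_k}y_k$, and let $\ell_k$ be the length of the flow line from $y_k$ to $z_k$. By (2.2), $c_d\ell_k\le\Phi(y_k)-\Phi(y_{k+1})+2e_k$. Hence $\sum_k\ell_k\le2D/c_d$.

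Since the speed is non-increasing, $t_k|\nabla f(z_k)|\le\ell_k$. Convexity gives

$$a_k^2\le t_kf(z_{k+1})+t_k|\nabla f(z_k)|\,|z_k-z_{k+1}|\le\tfrac12a_{k+1}^2+\ell_k(e_k+\ell_{k+1}).$$

Thus $a_k\le2^{-1/2}a_{k+1}+\ell_k+\ell_{k+1}+e_k$. Also $a_k\le|y_k|\le D$, by (2.1) with $z=0$. Summing over $k\le N$ yields $(1-2^{-1/2})\sum_{k\le N}a_k\le2D+4D/c_d$. ∎

For $y_k=S_{t_k}x$, all $e_k$ vanish. Taking $t_0=2^{-N}$ and letting $N\to\infty$, we obtain

$$\sum_{k\in\mathbb Z}\sqrt{2^kf(S_{2^k}x)}\le C_d\,|x|.\tag{2.3}$$

### 2.3. Upper bounds: Bounded sets and random initial conditions

**Lemma 2.2.** *The function $G_R(t)=\sup_{|x|\le R}f(S_tx)$ satisfies $I_{4/(d+1)}(G_R)\le C_dR^{(d+1)/2}$. Consequently, for every $t_0>0$,*

$$b_k(R):=\sqrt{2^kt_0\,G_R(2^kt_0)}\qquad\text{satisfies}\qquad\|b(R)\|_{\ell^{(d+1)/2}(\mathbb Z)}\le C_dR.\tag{2.4}$$

*Proof.* Let $\Omega_j=B_R\cap\{f\le2^{-j}\}$, and let $\delta_j$ be as in Lemma 1.2. Fix $x\in B_R$, and let $\tau_j$ be the first time at which $S_tx\in\Omega_j$. It is finite by (2.1), and it vanishes for all sufficiently negative $j$.

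Choose $z\in\Omega_{j+2}$ within distance $\delta_j+\delta_{j+1}$ of $S_{\tau_j}x$. If $\tau_{j+1}>\tau_j$, then $f(S_{\tau_{j+1}}x)-f(z)\ge2^{-j-2}$. Applying (2.1) from the point $S_{\tau_j}x$ gives

$$\tau_{j+1}-\tau_j\le2^{j+1}(\delta_j+\delta_{j+1})^2.$$

Hence $\tau_j\le6\sum_{i\le j}2^i\delta_i^2$, independently of $x$. Lemma 1.3 gives the first claim, and (1.2) gives the second. ∎

*Proof of Theorem 1.1(1).* The case $q=\infty$ is Lemma 2.2. For $q<\infty$, apply Lemma 1.4 with $Y=|X_0|$ and $a_k=\sqrt{2^kf(S_{2^k}X_0)}$, $k\in\mathbb Z$. Its hypotheses are (2.3) and (2.4). We obtain $\sum_k(2^k\mathcal E_q(2^k))^{1/\beta}\le C\|X_0\|_p^{2/\beta}$ and conclude by (1.2). ∎

**Example 2.3.** For $1/2<q<\infty$, the moment $p=2q$ does not suffice. Let $f(x)=\sqrt{1+|x|^2}-1$. The flow has speed at most $1$, so $f(S_tx)\ge t$ whenever $t\ge1$ and $|x|\ge3t$. With $s=1/(q\beta)<1$, this gives

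$$\big(t\,\mathcal E_q(t)\big)^{1/\beta}\ge\big(t^{2q}\,\mathbb P(|X_0|\ge3t)\big)^s.$$

If $\mathbb P(|X_0|\ge t)=t^{-2q}(\log t)^{-1/s}$ for large $t$, then $\|X_0\|_{2q}<\infty$ but $I_\beta(\mathcal E_q)=\infty$.

### 2.4. Lower bounds

The objective will be a sum whose $k$-th term has weight $2^{-k}$ and penalizes a cap of depth $\varepsilon_k$ and width $\sqrt{\varepsilon_k}$, suitably rescaled. Each cap is placed so that the earlier terms vanish near its center. Trajectories which arrive there are delayed until a time of order $2^k$. The following lemma, proved in the appendix, provides room for the caps.

**Lemma 2.4.** *There is $\kappa_d>0$ with the following property. Let $\varepsilon_k\in(0,1/8]$, $k\ge k_0$, satisfy $\sum_k\varepsilon_k^{(d+1)/2}\le\kappa_d$. Then there are $r_k\in[3/4,1]$ and $u_k\in\mathbb S^{d-1}$ such that the sets*

$$P_k=B_{1/2}\cup\Big\{ru:\ 0\le r\le r_k-\tfrac{\varepsilon_k}2,\ u\in\mathbb S^{d-1},\ |u-u_k|\le\tfrac12\sqrt{\varepsilon_k}\Big\},$$

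$$K_k=\big\{x\in B_1:\ \langle x,u_i\rangle\le r_i-\varepsilon_i\ \text{ for }k_0\le i<k\big\}$$

*satisfy $P_k+B_{\varepsilon_k/4}\subseteq K_k$.*

To cover discrete time as well, call a continuous map $(t,x)\mapsto T_tx$ *admissible* for $f$ if $T_0$ is the identity, every $T_t$ is $1$-Lipschitz, and $t\mapsto T_tx$ is piecewise $C^1$ with

$$|\partial_tT_tx|\le2\,|\nabla f(T_tx)|.$$

The gradient flow is admissible. We construct $f$ so that Theorem 1.1(2) holds with any admissible $T_t$ in place of $S_t$.

*Proof of Theorem 1.1(2).* **Setup.** Replacing $f$ by $\lambda^2f((\cdot-c)/\lambda)$ translates and dilates the dynamics, and changes neither the time scale nor $L$. We may therefore assume that the ball in the hypothesis is $B_3$.

**Step 1. Parameters.** By (1.2), the numbers $m_k=(2^kh(2^{k-8}))^{1/\beta}$, $k\ge1$, are summable. Put

$$M_k=\sum_{i\ge k}m_i,\qquad\rho_k=\max\big\{1/k,\ M_k^{1/(2d+4)}\big\}.$$

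Then $\rho_k$ decreases to $0$, and $m_k\rho_k^{-d-2}\le2(\sqrt{M_k}-\sqrt{M_{k+1}})$ is summable. Define $\varepsilon_k$ and $w_k$ by

$$\varepsilon_k^{(d+1)/2}=\sum_{i\ge k}\big(\tfrac23\big)^{i-k}\big(m_i\rho_i^{-d-2}+i^{-2}\big),\qquad w_k=\rho_k\varepsilon_k.$$

The numbers $\varepsilon_k^{(d+1)/2}$ are summable. Fix $k_0$ so large that $\rho_{k_0}\le1$ and Lemma 2.4 applies. For $k\ge k_0$ we have

$$k^{-3}\le w_k\le\rho_k,\qquad w_{k+1}\le\tfrac32w_k,\qquad(\rho_k\sqrt{\varepsilon_k})^{d+1}\ge m_k/\rho_k.$$

Since $w_k^2\ge(\rho_k\sqrt{\varepsilon_k})^4$ and $4+(d-1)/q=(d+1)\beta$, it follows that

$$2^{-k}w_k^2\,(\rho_k\sqrt{\varepsilon_k})^{(d-1)/q}\ge2^{-k}(m_k/\rho_k)^\beta=\rho_k^{-\beta}\,h(2^{k-8}).\tag{2.5}$$

**Step 2. The objective.** Fix a convex $\varphi\in C^\infty(\mathbb R)$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\varphi'=1$ on $[1,\infty)$. Let $f=\sum_{k\ge k_0}f_k$, where

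$$f_k(x)=2^{-k}w_k^2\left[\varphi\Big(\frac{\langle x,u_k\rangle-\rho_k(r_k-\varepsilon_k)}{w_k}\Big)+\varphi\Big(\frac{|x|-\rho_k}{w_k}\Big)\right].$$

Each $f_k$ is smooth, convex and zero at the origin. Because $w_k\le\rho_k$, we have $\sup|D^nf_k|\le C_{n,d}\,2^{-k}w_k^{2-n}$ for $n\ge1$. These bounds are summable, as $k^{-3}\le w_k\le1$. Thus $f$ is smooth and convex, and $\nabla f$ is $L$-Lipschitz if $k_0$ was chosen large enough. Since $\rho_k\to0$, the origin is the only minimizer.

On $\rho_kK_k$, the terms $f_i$ with $i<k$ vanish together with their gradients, because $\rho_k\le\rho_i$. By Lemma 2.4,

$$|\nabla f|\le\sum_{i\ge k}2^{1-i}w_i\le8\cdot2^{-k}w_k\qquad\text{on }\ \rho_kP_k+B_{w_k/4}\subseteq\rho_kK_k\subseteq B_1.\tag{2.6}$$

**Step 3. A barrier.** Let $T_t$ be admissible and $|x|\ge2$. To reach $\rho_kP_k$, the curve $T_tx$ must travel a distance $w_k/4$ inside $\rho_kP_k+B_{w_k/4}$. Its speed there is at most $16\cdot2^{-k}w_k$, so this takes time at least $2^{k-6}$. Hence

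$$T_tx\notin\rho_kP_k\qquad\text{for }|x|\ge2,\ t\le2^{k-7}.\tag{2.7}$$

In particular $|T_tx|>\rho_k/2$. Suppose that, in addition, the direction of $T_tx$ lies in the cap $U_k=\{u\in\mathbb S^{d-1}:|u-u_k|\le\frac12\sqrt{\varepsilon_k}\}$. Then (2.7) gives

$$\langle T_tx,u_k\rangle\ge\rho_k\big(r_k-\tfrac{\varepsilon_k}2\big)\big(1-\tfrac{\varepsilon_k}8\big)\ge\rho_k(r_k-\varepsilon_k)+\tfrac{w_k}4,$$

and therefore

$$f(T_tx)\ge\varphi(1/4)\,2^{-k}w_k^2.\tag{2.8}$$

**Step 4. Many trajectories are slow.** Fix $t\le2^{k-7}$ and $R\in[2,3]$, and consider

$$\Theta:\mathbb S^{d-1}\to\mathbb S^{d-1},\qquad\Theta(u)=\frac{T_t(Ru)}{|T_t(Ru)|}.$$

By (2.7), varying the time from $0$ to $t$ gives a homotopy from the identity to $\Theta$. Hence $\Theta$ is surjective. (For $d=1$ it is the identity.) The projection onto $B_{\rho_k/2}$ and the map $T_t$ are both $1$-Lipschitz, so $\Theta$ is $6/\rho_k$-Lipschitz. Consequently $\Theta^{-1}(U_k)$ contains the spherical cap of radius $\rho_k\sqrt{\varepsilon_k}/12$ about a preimage of $u_k$.

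Integrating over $R$, we see that (2.8) holds for $x=X_0$ with probability at least $c\,(\rho_k\sqrt{\varepsilon_k})^{d-1}$, where $c>0$ is independent of $k$ and $t$. By (2.5) and the monotonicity of $h$,

$$\|f(T_tX_0)\|_q\ge c'\rho_k^{-\beta}\,h(t)\qquad\text{for }2^{k-8}\le t\le2^{k-7}.$$

These intervals cover all large $t$, and $\rho_k\to0$. ∎

## 3. Gradient descent in discrete time

### 3.1. Comparison with the gradient flow

Let $\nabla f$ be $L$-Lipschitz. Consider iterates $X_{n+1}=X_n-\eta g_n$ adapted to a filtration $(\mathcal F_n)$, and write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$. We use the multiplicative noise model of [SW23, Section 3.2], with the following step size range:

$$\mathbb E_ng_n=\nabla f(X_n),\qquad\mathbb E_n|g_n-\nabla f(X_n)|^2\le\sigma^2|\nabla f(X_n)|^2,\qquad0<\eta<\frac2{L(1+\sigma^2)}.\tag{3.1}$$

Deterministic gradient descent is the case $\sigma=0$. Constants in this section may depend on $L$, $\sigma$ and $\eta$.

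Step 2 of the next proof adds a discrete and a continuous variational inequality. This device comes from error estimates for the implicit Euler scheme; see [NSV00].

**Lemma 3.1.** *Assume (3.1) and $N:=\mathbb E|X_0|^2<\infty$. Define $a_k$ and $e_k$ as in Lemma 2.1, with $y_k=X_{2^k}$ and $t_k=2^k\eta$. Then $\mathbb Ef(X_n)$ is non-increasing, and*

$$\mathbb E|X_n|^2\le CN,\qquad\mathbb Ee_k^2\le C2^{-k}N,\qquad t_k\,\mathbb Ef(X_{2^{k+2}})\le\mathbb Ea_k^2+C2^{-k}N.$$

*Proof.* **Step 1. Energy dissipation.** We have $\mathbb E_n|g_n|^2\le(1+\sigma^2)|\nabla f(X_n)|^2$. The Lipschitz bound on $\nabla f$ then gives

$$\mathbb E_nf(X_{n+1})\le f(X_n)-\eta\Big(1-\frac{\eta L(1+\sigma^2)}2\Big)|\nabla f(X_n)|^2.\tag{3.2}$$

Thus $\mathbb Ef(X_n)$ is non-increasing, and $Q_m:=\eta^2\sum_{n\ge m}\mathbb E|g_n|^2\le C\,\mathbb Ef(X_m)$. For $\mathcal F_n$-measurable square-integrable $z$, convexity gives

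$$\mathbb E_n|X_{n+1}-z|^2\le|X_n-z|^2+2\eta\big(f(z)-f(X_n)\big)+\eta^2\,\mathbb E_n|g_n|^2.\tag{3.3}$$

Summing with $z=0$, we find $\mathbb E|X_n|^2+2\eta n\,\mathbb Ef(X_n)\le N+Q_0\le CN$. This proves the first bound and shows that $Q_m\le CN/m$.

**Step 2. Distance to the flow.** Let $m=2^k$ and $x_n=S_{(n-m)\eta}X_m$ for $n\ge m$. These variables are $\mathcal F_m$-measurable. By (2.1),

$$|x_{n+1}-X_n|^2+2\eta\big(f(x_{n+1})-f(X_n)\big)\le|x_n-X_n|^2.$$

Inserting this into (3.3) with $z=x_{n+1}$ gives

$$\mathbb E_n|X_{n+1}-x_{n+1}|^2\le|X_n-x_n|^2+\eta^2\,\mathbb E_n|g_n|^2.$$

Hence $\mathbb Ee_k^2=\mathbb E|X_{2m}-x_{2m}|^2\le Q_m-Q_{2m}$, which proves the second bound.

**Step 3. Function values.** Sum (3.3) over $2m\le n<4m$ with $z=x_{2m}=S_{t_k}y_k$. By monotonicity,

$$4t_k\big(\mathbb Ef(X_{4m})-\mathbb Ef(z)\big)\le\mathbb Ee_k^2+Q_{2m}\le Q_m.$$

Since $t_kf(z)=a_k^2$, this is the third bound. ∎

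### 3.2. Deterministic gradient descent

**Theorem 3.2.** *Let $X_{n+1}=X_n-\eta\nabla f(X_n)$ with $0<\eta<2/L$, and let $p,q$ be as in Theorem 1.1. Then*

$$\sum_{n\ge1}\frac1n\Big(n\,\|f(X_n)-\inf f\|_q\Big)^{1/\beta}\le C(d,p,q,L,\eta)\,\|X_0-x^*\|_p^{2/\beta}.$$

*Conversely, given $\eta$, the function in Theorem 1.1(2) can be chosen so that $\|f(X_n)-\inf f\|_q/h(n\eta)\to\infty$.*

*Proof.* Apply Lemma 3.1 separately to each value of $X_0$. This gives the pathwise bounds

$$|y_k|\le C|X_0|,\qquad e_k\le C2^{-k/2}|X_0|,\qquad t_kf(X_{2^{k+2}})\le a_k^2+C2^{-k}|X_0|^2.$$

Lemma 2.1 yields $\sum_ka_k\le C|X_0|$. On $\{|X_0|\le R\}$ we have $a_k\le b_k(CR)$, with $b_k$ from (2.4) and $t_0=\eta$. Therefore $\sum_k\|a_k^2\|_q^{1/\beta}\le C\|X_0\|_p^{2/\beta}$, by Lemma 1.4 if $q<\infty$ and by (2.4) if $q=\infty$. The quasi-triangle inequality in $L^q$ gives the same bound for $\sum_k(2^k\|f(X_{2^{k+2}})\|_q)^{1/\beta}$. The claim follows because $f(X_n)$ is non-increasing and $f(X_0)\le\frac L2|X_0|^2$.

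For the converse, carry out the construction of Section 2.4 with Lipschitz constant $\min\{L,1/(2\eta)\}$. If $x_n$ are the iterates started at $x$, put

$$T_tx=x_n-(t-n\eta)\nabla f(x_n)\qquad\text{for }n\eta\le t\le(n+1)\eta.$$

Each $T_t$ is $1$-Lipschitz, since $0\le\eta D^2f\le\frac12$. Moreover $|\nabla f(T_tx)-\nabla f(x_n)|\le\frac12|\nabla f(x_n)|$, so $|\partial_tT_tx|\le2|\nabla f(T_tx)|$. Thus $T_t$ is admissible. ∎

For a deterministic initial condition, the endpoint $q=1/2$ gives $\liminf_n n\log^2(n)\,(f(x_n)-\inf f)=0$. This is the discrete analogue of (1.1) conjectured in [SW23, Section 3.1].

### 3.3. Stochastic gradient descent with multiplicative noise

**Theorem 3.3.** *Assume (3.1). Assume also that for some $p>2$ and $K>0$ we have $\mathbb E|X_0|^p<\infty$ and $\mathbb E_n|g_n|^p\le K|\nabla f(X_n)|^p$ for all $n$. Then*

$$\sum_{n\ge1}\frac1n\Big(n\,\mathbb E\big[f(X_n)-\inf f\big]\Big)^{\frac{d+1}{d+3}}<\infty.$$

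*In particular, $\liminf_{n\to\infty}n\,(\log n)^{\frac{d+3}{d+1}}\,\mathbb E[f(X_n)-\inf f]=0$.*

Exact gradients satisfy the hypotheses, so Theorem 3.2 shows that the conclusion is sharp. If $g_n$ is drawn uniformly from $m$ component gradients, the extra condition on $g_n$ is automatic, because (3.1) then gives $|g_n|^2\le m(1+\sigma^2)|\nabla f(X_n)|^2$.

*Proof.* By Jensen's inequality we may assume $p\le4$.

**Step 1. Tails of $Y=\sup_n|X_n|$.** Let $V_n=|X_n|^2+Af(X_n)$. By (3.2) and (3.3), we can fix $A$ so large that $\mathbb E_nV_{n+1}\le V_n-|\nabla f(X_n)|^2$. We claim that $V_n^{1+\epsilon}$ is a supermartingale for small $\epsilon>0$.

On $\{V_n=0\}$ the process almost surely stays at the origin. Elsewhere, put

$$\xi=\frac{V_{n+1}}{V_n}-1\ge-1,\qquad\zeta=\frac{|g_n|}{\sqrt{V_n}},\qquad\nu=\frac{|\nabla f(X_n)|^2}{V_n}\le L^2.$$

Then $\mathbb E_n\xi\le-\nu$. The gradient of $|x|^2+Af(x)$ is Lipschitz and vanishes at $0$, so $|\xi|\le C(\zeta+\zeta^2)$.

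Let $\psi_a(\xi)=(1+\xi)^a-1-a\xi$ for $a\ge1$. Then

$$\psi_{p/2}(\xi)\le C\min\{\xi^2,|\xi|^{p/2}\}\le C(\zeta^2+\zeta^p),$$

and so $\mathbb E_n\psi_{p/2}(\xi)\le C(\nu+\nu^{p/2})\le C\nu$. The function $a\mapsto\psi_a(\xi)$ is convex and vanishes at $a=1$. Hence $\psi_{1+\epsilon}\le\frac\epsilon{p/2-1}\psi_{p/2}$ for $0<\epsilon\le p/2-1$. It follows that

$$\mathbb E_n(1+\xi)^{1+\epsilon}\le1-\nu+C\epsilon\nu,$$

with $C$ independent of $n$ and $\epsilon$. This proves the claim. Since $\mathbb EV_0^{1+\epsilon}<\infty$, the maximal inequality for non-negative supermartingales gives $\mathbb P(Y>R)\le CR^{-2-2\epsilon}$.

**Step 2. Interpolation.** By Lemmas 2.1 and 3.1, $Z=\sum_ka_k$ is square-integrable. On $\{Y\le R\}$ we have $a_k\le b_k(R)$, with $b_k$ from (2.4) and $t_0=\eta$. For the events $A_j$ of Lemma 1.4,

$$2^j\,\mathbb E[Z1_{A_j}]\le2^j\,\|Z\|_2\,\mathbb P(A_j)^{1/2}\le C\min\{2^j,2^{-\epsilon j}\}.$$

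Thus (1.3) with $q=1$ gives $\sum_k(\mathbb Ea_k^2)^{(d+1)/(d+3)}<\infty$. The last bound of Lemma 3.1 and the monotonicity of $\mathbb Ef(X_n)$ complete the proof. ∎

## 4. Momentum method

Let $\nabla f$ be Lipschitz and $\alpha>3$. We consider the heavy ball ODE of [SBC16],

$$\ddot x=-\frac\alpha t\,\dot x-\nabla f(x),\qquad\dot x_0=0.$$

The total energy $W(t)=f(x_t)+\frac12|\dot x_t|^2$ is non-increasing. Let $H_R(t)$ be its supremum over $|x_0|\le R$.

**Theorem 4.1.** *We have*

$$\int_0^\infty\big(t^2H_R(t)\big)^{\frac{d+1}4}\,\frac{dt}t\le C(d,\alpha)\,R^{\frac{d+1}2}.$$

*Conversely, let $h:[0,\infty)\to(0,\infty)$ be non-increasing with $\int_0^\infty(t^2h(t))^{(d+1)/4}\frac{dt}t<\infty$. Then there is a convex $f\in C^\infty(\mathbb R^d)$, with Lipschitz gradient and unique minimizer $0$, such that $\sup_{|x_0|\le1}(f(x_t)-\inf f)/h(t)\to\infty$.*

*Proof.* **Step 1. Lyapunov function.** Put $\lambda=2\alpha/3$ and $\kappa=\lambda-2>0$, so that $\alpha-1-\lambda=\kappa/2$. For $z\in\mathbb R^d$ we use the Lyapunov function of [SBC16, ACPR18],

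$$\mathcal L_z(t)=t^2\big(f(x_t)-f(z)\big)+\tfrac12|\lambda(x_t-z)+t\dot x_t|^2+\tfrac{\lambda\kappa}4|x_t-z|^2.$$

Differentiation and convexity give

$$\mathcal L_z'=2t\big(f(x_t)-f(z)\big)-\lambda t\,\langle\nabla f(x_t),x_t-z\rangle-\tfrac\kappa2t|\dot x_t|^2\le-\kappa t\,\big(W-f(z)\big).$$

There are $c_\alpha,C_\alpha>0$ such that

$$c_\alpha\big(t^2W+|x_t-z|^2\big)\le\mathcal L_z+t^2f(z)\le C_\alpha\big(t^2W+|x_t-z|^2\big).$$

The choice $z=0$ shows that $W\to0$ and that $x_t\in B_{R'}$, where $R'=R\sqrt{C_\alpha/c_\alpha}$.

**Step 2. Passage times.** Let $\Omega_j=B_{R'}\cap\{f\le2^{-j}\}$, with $\delta_j$ as in Lemma 1.2. Let $\tau_j$ be the first time at which $W\le2^{-j}$, and put $v_j=2^{-j}\tau_j^2$. Fix an integer $l\ge1$ with $2^{-l}\le c_\alpha$. For an integer $m\ge1$, choose $z\in\Omega_{j+m+l}$ within distance $D_j=\delta_j+\dots+\delta_{j+m+l-1}$ of $x_{\tau_j}\in\Omega_j$.

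If $\tau_{j+m}>\tau_j$, then $f(z)\le2^{-l}W$ on $[\tau_j,\tau_{j+m}]$. On this interval we therefore have $\mathcal L_z\ge0$ and $\mathcal L_z'\le-\frac\kappa2tW$. So in all cases

$$\int_{\tau_j}^{\tau_{j+m}}tW\,dt\le\frac{2C_\alpha}\kappa\,(v_j+D_j^2).$$

On the other hand, $\int_{\tau_{i-1}}^{\tau_i}tW\,dt\ge\frac12v_i-\frac14v_{i-1}$ for every $i$. Together these give

$$\sum_{i=j+1}^{j+m}v_i\le C_1\,(v_j+D_j^2),\tag{4.1}$$

where $C_1$ depends on $\alpha$ but not on $m$. Fix $m=\lceil2C_1\rceil$.

**Step 3. Iteration.** Choose $j_0$ with $v_j=0$ for all $j\le j_0$. By (4.1), we can successively choose $j_{n+1}\in(j_n,j_n+m]$ with $v_{j_{n+1}}\le\frac12(v_{j_n}+D_{j_n}^2)$. Let $j_n<i\le j_{n+1}$. Then $i-j_\nu\le m(n+1-\nu)$ for $\nu\le n$, and (4.1) gives

$$v_i\le C_1\sum_{\nu=0}^n2^{\nu-n}D_{j_\nu}^2\le2C_1\sum_{j<i}2^{-(i-j)/m}D_j^2\le C(\alpha)\sum_j2^{-|i-j|/m}\delta_j^2.$$

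The last bound does not depend on the trajectory. Applying Lemma 1.3 to $t\mapsto H_R(\sqrt t)$ proves the integral estimate.

**Step 4. Sharpness.** Construct $f$ as in Section 2.4, for $q=\infty$ and the function $t\mapsto h(\sqrt t)$. Start at rest at $x_0=\rho_k(r_k-\varepsilon_k/2)u_k\in\rho_kP_k$. We have

$$\dot x_t=-t^{-\alpha}\int_0^ts^\alpha\,\nabla f(x_s)\,ds.$$

As long as $|x_t-x_0|\le w_k/4$, estimate (2.6) thus gives $|x_t-x_0|\le4\cdot2^{-k}w_kt^2$. The trajectory therefore stays within $w_k/4$ of $x_0$ while $t^2\le2^{k-7}$, and during this time $f(x_t)\ge\varphi(1/4)\,2^{-k}w_k^2$. By (2.5),

$$f(x_t)\ge\varphi(1/4)\,\rho_k^{-\beta}\,h(t)\qquad\text{for }2^{k-8}\le t^2\le2^{k-7}.$$

Since $\rho_k\to0$, the claim follows. ∎

## Appendix A. Packing caps of prescribed depths

*Proof of Lemma 2.4.* **Step 1. Greedy choice.** Suppose that $r_i\ge3/4$ and $u_i$ have been chosen for $k_0\le i<k$. Consider the relatively open subsets

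$$F_i=\big\{(r,u):\ r>r_i-\varepsilon_i,\ |u-u_i|<4\sqrt{\varepsilon_i}\big\}$$

of $[0,1]\times\mathbb S^{d-1}$. The complement of their union is compact and contains $\{0\}\times\mathbb S^{d-1}$. Let $(r_k,u_k)$ be a point of this complement with the largest first coordinate. Then $r_k\le r_i$ for all $i<k$.

Every $(r,u)$ with $r>r_k$ belongs to some $F_i$ with $i<k$. For the smallest such $i$, the point was available at step $i$, so $r\le r_i$. Hence $(r_k,1]\times\mathbb S^{d-1}$ is covered by the sets

$$(r_i-\varepsilon_i,r_i]\times\{u:|u-u_i|<4\sqrt{\varepsilon_i}\},\qquad i<k.$$

Comparing product measures gives $1-r_k\le C_d\sum_i\varepsilon_i^{(d+1)/2}$. With $\kappa_d=1/(4C_d)$ we get $r_k\ge3/4$, and the construction continues.

**Step 2. The inclusion.** Clearly $P_k+B_{\varepsilon_k/4}\subseteq B_1$. It remains to show that

$$\langle x,u_i\rangle\le r_i-\varepsilon_i-\varepsilon_k/4\qquad\text{for }x\in P_k,\ i<k.\tag{A.1}$$

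The right-hand side exceeds $1/2$, which settles the case $x\in B_{1/2}$. Now let $x=ru$ with $0\le r\le r_k-\varepsilon_k/2$ and $|u-u_k|\le\frac12\sqrt{\varepsilon_k}$.

If $r_k\le r_i-\varepsilon_i$, or if $\varepsilon_i\le\varepsilon_k/4$, then (A.1) follows from $\langle x,u_i\rangle\le r_k-\varepsilon_k/2$ and $r_k\le r_i$.

Otherwise $\varepsilon_k<4\varepsilon_i$, and $|u_k-u_i|\ge4\sqrt{\varepsilon_i}$ because $(r_k,u_k)\notin F_i$. Then $|u-u_i|\ge3\sqrt{\varepsilon_i}$, and so

$$\langle x,u_i\rangle\le r_i\big(1-\tfrac92\varepsilon_i\big)\le r_i-3\varepsilon_i\le r_i-\varepsilon_i-\varepsilon_k/4.\qquad∎$$
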